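\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\dl}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Limit Points of Zeroth-Order Cooperative Optimization with Diminishing Step Size: One Round of Delay Can Select the Maximizer}
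\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which points can be limits of the cooperative two-point method of Zheng, Javidi, and Touri, whose step size and smoothing radius decay as $t^{-\alpha}$ and $t^{-\beta}$. Take two or more scalar agents, any analytic global cost with bounded derivatives of orders one to three, and $\alpha=\frac12<\beta$. We show that every second-order stationary point, even a degenerate global maximizer, can be made the limit with probability arbitrarily close to one, from all initial points in a given bounded set. It suffices to redistribute the same global cost among the agents and to introduce delays of one round that are independent of the iterates. Conversely, under random initialization and infinitely many delay-free rounds, strict saddles are almost surely avoided. Under the same two conditions, we find an exact threshold: the maximizer of an explicit cost that is flat of even order $m\geq4$ can be the limit if and only if $\alpha\leq\min\{\frac12,(m-2)\beta\}$. This region contains the pair $(\frac12,\frac14)$ for which the method's convergence rate was stated.
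\end{abstract}

\section{Introduction}
In a cooperative multi-agent system, each agent sets one block of a decision vector and measures a local cost that depends on all blocks. The goal is to minimize the average $f$ of the local costs. When derivatives are unavailable, the agents can exchange two-point differences~\cite{nesterov} over a network with delays. Tang, Ren, and Li~\cite{tang} analyzed such a method with constant parameters. Zheng, Javidi, and Touri~\cite{zheng} used a step size proportional to $t^{-\alpha}$ and a smoothing radius proportional to $t^{-\beta}$, which need no information about the costs. For bounded time-varying delays, they proved that the time average of $\E[\|\nabla f(\x(t))\|^2]$ vanishes, at rate $\Oc(T^{-1/2+\eps})$ when $(\alpha,\beta)=(\frac12,\frac14)$.

This guarantee does not distinguish minimizers from maximizers, whereas the experiment in~\cite{zheng} reaches an optimal point. One may therefore hope for a stronger theorem. Stochastic gradient methods with diminishing steps avoid strict saddles when their noise is sufficiently exciting~\cite{pemantle,merti}, and recent work replaces excitation by random initialization~\cite{qiu}. In the opposite direction, multiplicative noise can stabilize an unstable equilibrium of a differential or difference equation~\cite{khas,appleby}. The closest negative results that we know use this effect: stochastic gradient descent with a large \emph{constant} step can converge to a local maximum~\cite{ziyin}, and so can a diffusion model of it~\cite{chen}. In those examples the attraction is lost when the step is small. With diminishing steps, a trap at which the noise vanishes is known for the scalar two-armed bandit algorithm~\cite{lamberton}.

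In this paper, we determine how far the conclusion of~\cite{zheng} can be strengthened. For scalar agents and $\alpha=\frac12<\beta$, nothing beyond second-order stationarity can be guaranteed, and this is so for \emph{every} sufficiently regular global cost. The measurements are exact and the step size vanishes. The stabilizing noise is produced by the algorithm itself: terms that cancel in the sum of the local costs no longer cancel when an agent combines differences with different time stamps. We complement the construction with avoidance results, under mild genericity conditions, which show that it is sharp both in the type of the limit and, for an explicit family of costs, in $(\alpha,\beta)$.

\noindent\textbf{Notations}. Vectors are columns, $\e_i$ is the $i$th coordinate vector, and $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\y_J$ is the restriction of $\y$ to an index set $J$. A point with $\nabla f=0$ is \emph{second-order stationary} if $\nabla^2f\succeq0$ there, and is a \emph{strict saddle} otherwise. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

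\section{Problem Formulation}
Agent $i\in[n]$ chooses $\x^i\in\R^{d_i}$ and measures $f_i(\x)$, where $\x=(\x^1,\ldots,\x^n)\in\R^d$. The agents wish to minimize
\[
f(\x)=\frac1n\sum_{i=1}^nf_i(\x).
\]
We call $(f_1,\ldots,f_n)$ a \emph{splitting} of $f$. All splittings of $f$ describe the same optimization problem. The agents are \emph{scalar} if every $d_i=1$, as in the wind farm example of~\cite{zheng}.

We write $\tau^i_j(t)$ for the time stamp of the newest message from agent $j$ that agent $i$ holds in round $t$, with value $-1$ if there is none. It is nondecreasing in $t$, and $\tau_i^i(t)=t$. The array of all time stamps is the \emph{delay pattern}. Round $t$ is \emph{synchronous} if $\tau^i_j(t)=t$ for all $i,j$.

\section{The Main Results}
We first recall the algorithm of~\cite{zheng}. For a function $\varphi$, let
\[
D_\varphi(\x,u,\z)=\frac{\varphi(\x+u\z)-\varphi(\x-u\z)}{2u}.
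\]
The perturbations $\z(t)\sim\mathcal N(0,I_d)$ are independent of each other and of $\x(0)=\x_0$. In round $t$, agent $j$ sends $D_j(t)=D_{f_j}(\x(t),u(t),\z(t))$, and agent $i$ performs the update
\begin{align}\label{eq:alg}
\x^i(t+1)=\x^i(t)-\frac{\eta(t)}{n}\sum_{j:\tau^i_j(t)\geq0}D_j(\tau^i_j(t))\,\z^i(\tau^i_j(t)).
\end{align}

\subsection{Analysis}
The following assumptions are in force throughout. They imply those of~\cite{zheng}, so the instances in our theorems are all covered by that paper.

\begin{assumption}[Objective Functions]\label{as:f}
The global cost $f$ is bounded below. It is \emph{regular}, meaning real-analytic with bounded derivatives of orders one, two, and three, and so is every $f_i$.
\end{assumption}

\begin{assumption}[Communication Delay]\label{as:d}
We have $0\leq t-\tau^i_j(t)\leq B$ for a constant $B$. The delay pattern is deterministic, or random and independent of $\x_0$ and the perturbations.
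\end{assumption}

\begin{assumption}[Step-size Sequences]\label{as:s}
We have $\eta(t)=\eta_0(t+1)^{-\alpha}$ and $u(t)=u_0(t+1)^{-\beta}$, with $\eta_0,u_0,\beta>0$ and $0<\alpha<1$.
\end{assumption}

Our main result shows that the splitting and the delays can select the limit.

\begin{theorem}\label{th:steer}
Consider $n\geq2$ scalar agents, a global cost $f$ as in Assumption~\ref{as:f}, and a second-order stationary point $\x^*$ of $f$. Let $\eta_0,u_0>0$ be arbitrary, and suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $\alpha=\frac12$ and $\beta>\frac12$;
\item $\alpha=\frac12$, $\beta\geq\frac14$, and $\nabla^3f(\x^*)=0$;
\item $f(\x^*+\cdot)$ is even and, for some even $m\geq4$, its derivatives of orders $3,\ldots,m-1$ vanish at $0$ and $\alpha\leq\min\{\frac12,(m-2)\beta\}$.
\end{enumerate}
Then, for every $\eps>0$ and every bounded set $\mathcal K$, there are a splitting of $f$ and a random delay pattern, with $B=1$ and all even rounds synchronous, such that
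\[
\Pb\Big(\lim_{t\to\infty}\x(t)=\x^*\Big)\geq1-\eps\qquad\text{for every }\x_0\in\mathcal K.
\]
\end{theorem}

The Lipschitz and smoothness constants of this splitting depend on $\eps$ and $\mathcal K$ and may be large. This is permitted in~\cite{zheng}, where the schedule is chosen without knowing them. Our next result shows that, for $\alpha\leq\frac12$, knowing them would not help. For even $m\geq4$, let
\begin{align}\label{eq:Fm}
F_m(\x)=(1-\|\x\|^m)\,e^{-\|\x\|^m}.
\end{align}
This function is regular. Its only stationary points are the global maximizer $0$ and the global minimizers, which form the sphere $\|\x\|^m=2$.

\begin{theorem}\label{th:tuned}
Let $\alpha\leq\frac12$, and let $\beta,\eta_0,u_0,G,L,\eps>0$ be arbitrary. Consider two scalar agents whose link is instantaneous in even rounds and down in odd rounds. There are an even $m\geq4$, numbers $\lambda,r>0$, and a splitting of $f(\x)=\lambda F_m(\x/r)$ into $G$-Lipschitz, $L$-smooth costs with the following property. From every $\x_0$ with $\|\x_0\|\leq2r$, and in particular from every global minimizer, $\x(t)$ converges to the global maximizer with probability at least $1-\eps$.
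\end{theorem}

A converse must exclude exceptional runs, such as one that starts at the maximizer of even costs. Either of two conditions will do.

\begin{assumption}[Genericity; used only in Theorem~\ref{th:avoid}]\label{as:g}
Either (S) $\x_0$ has a density and almost surely infinitely many rounds are synchronous, or (P) an error $\boldsymbol\zeta(t)$ is added to each update~\eqref{eq:alg}. In case (P), the errors have densities, satisfy $\|\boldsymbol\zeta(t)\|\leq\eta(t)$, and are independent of each other and of all other randomness. They may be arbitrarily small.
\end{assumption}

\begin{theorem}\label{th:avoid}
Under Assumptions~\ref{as:f}--\ref{as:g}, for any block dimensions, $\x(t)$ almost surely does not converge to a strict saddle. Moreover, $\Pb(\x(t)\to\x^*)=0$ in each of the following cases, where $m>2$ and $\mu>0$:
\begin{enumerate}[(a)]
\item $f$ is concave near $\x^*$ and $\alpha>\frac12$;
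\item $\nabla^2f(\x)\preceq-\mu\|\x-\x^*\|^{m-2}I$ near $\x^*$ and $\alpha>(m-2)\beta$;
\item $-C\|\x-\x^*\|^{m-2}I\preceq\nabla^2f(\x)\preceq-\mu\|\x-\x^*\|^{m-2}I$ near $\x^*$ and all rounds are synchronous.
\end{enumerate}
\end{theorem}

To combine the two directions, fix $f$ and the schedule, and run~\eqref{eq:alg} without added errors from a standard Gaussian $\x_0$. Call $\x^*$ \emph{attainable} if $\Pb(\x(t)\to\x^*)>0$ for some splitting and some delay pattern with infinitely many synchronous rounds.

\begin{corollary}\label{co}
For $n\geq2$ scalar agents and any $\eta_0,u_0>0$, the following hold.
\begin{enumerate}[1)]
\item For $\alpha=\frac12<\beta$, a stationary point is attainable if and only if it is second-order stationary.
\item For $\alpha=\frac12$ and $\beta\geq\frac14$, a local maximizer is attainable if and only if its Hessian is zero.
\item The maximizer of $F_m$ is attainable if and only if $\alpha\leq\min\{\frac12,(m-2)\beta\}$.
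\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{th:steer} and~\ref{th:avoid}. For 2), a local maximizer with nonzero Hessian is a strict saddle, and one with zero Hessian has zero third derivative. For 3), use $F_m(\x)=1-2\|\x\|^m+\Oc(\|\x\|^{2m})$ and $\nabla^2\|\x\|^m\succeq m\|\x\|^{m-2}I$.
\end{proof}

The examples of~\cite{ziyin} use particular objectives together with a chosen sampling distribution. In Theorem~\ref{th:steer}, the objective and the target are given, and the Gaussian perturbations are fixed by the algorithm. Using a small power of a norm as a Lyapunov function is a classical idea~\cite{khas}. The statement on strict saddles in Theorem~\ref{th:avoid} is the expected analogue of~\cite{pemantle,merti,qiu} for delayed two-point updates, and we prove it by a standard cone argument in order to show that Theorem~\ref{th:steer} is sharp.

\section{An Example}
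Here, we explain the thresholds informally; the proofs do not rely on this section. Take two scalar agents and, near the origin,
\[
f_1=F_4+c\big((x^1)^2-(x^2)^2\big),\qquad f_2=F_4-c\big((x^1)^2-(x^2)^2\big).
\]
In a synchronous round the quadratic terms cancel. If the link is down in the next round, each agent combines its own new difference with the old difference of the other agent. The quadratic terms then multiply $\x$ by
\[
I-c\eta\,(\tilde\z'\tilde\z'^\top-\tilde\z\tilde\z^\top),
\]
where $\tilde\z,\tilde\z'$ are independent standard Gaussian vectors. This matrix has mean $I$, but it lowers $\E\log\|\x\|$ by about $c^2\eta^2$. Meanwhile, the smoothed version of $F_4$ repels $\x$ from the origin at a rate of order $\eta u^2$. For large $c$, the contraction prevails if $\sum\eta(t)^2=\infty$ and $u^2=\Oc(\eta)$.

This is the region $\alpha\leq\min\{\frac12,2\beta\}$ of Corollary~\ref{co}. Its corner is the pair $(\frac12,\frac14)$ singled out in~\cite{zheng}. Of the two pairs simulated there, $(0.4,0.5)$ is inside the region and $(0.51,0.25)$ is outside. By Theorem~\ref{th:avoid}(c), the effect disappears for all exponents if the link never fails.

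\section{Proof of Main Results}
We first construct the splitting, expand two consecutive rounds, and find Lyapunov functions for the resulting noise. Theorem~\ref{th:steer} then follows in two phases: frequent outages bring the iterate close to $\x^*$, and rare outages keep it there. Theorem~\ref{th:avoid} is proved by showing that two runs with the same perturbations cannot merge.

We set $\x^*=0$. We will repeatedly use the identity
\begin{align}\label{eq:H}
D_\varphi(\x,u,\z)-D_\varphi(\bar\x,u,\z)=\z^\top H_\varphi(\x,\bar\x,u\z)(\x-\bar\x),
\end{align}
where $H_\varphi(\x,\bar\x,\vv)$ is the average of $\nabla^2\varphi(\bar\x+r(\x-\bar\x)+r'\vv)$ over $(r,r')\in[0,1]\times[-1,1]$.

\subsection{The Construction}
Let $A=\nabla^2f(0)\succeq0$. In case (i) of Theorem~\ref{th:steer}, put $m=3$ and $\sigma(t)=u(t)^2/\eta(t)$. In case (ii), put $m=4$ and $\sigma(t)=u(t)^4/\eta(t)$. In case (iii), put $\sigma(t)=0$. In these three cases, $|f(\vv)-f(-\vv)|$ is at most $C\|\vv\|^3$, $C\|\vv\|^5$, and $0$, respectively. This follows from Taylor's theorem near $0$ and from regularity elsewhere. Arguing in the same way for the Hessian, we have
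\begin{align}\label{eq:flat}
\|\nabla^2f(\x)-A\|\leq C\|\x\|^{m-2},\qquad |D_f(0,u(t),\z)|\leq C\eta(t)\sigma(t)(1+\|\z\|)^5.
\end{align}
Let $\rho(t)=\eta(t)^{1/(m-2)}$. In cases (i) and (ii), $\sigma/\rho$ is a multiple of a negative power of $t+1$, and $\alpha=\frac12$. Hence, in all cases, $\sigma$ is nonincreasing and
\begin{align}\label{eq:scales}
u\leq C\rho,\qquad \sigma/\rho\to0,\qquad \sum_t\eta(t)^2\big(\sigma(t)/\rho(t)\big)^p<\infty\quad\text{for all }p>0.
\end{align}

\emph{Coordinates.} If $n=2$, put $k=2$ and $\bl_i=\e_i$. If $n\geq3$, put $k=\dim\ker A$. After relabeling the agents, $\ker A$ then has a basis $\bl_1,\ldots,\bl_k$ with $\bl_i-\e_i\in\operatorname{span}\{\e_{k+1},\ldots,\e_n\}$, and we put $\bl_i=\e_i$ for $i>k$. The numbers $y_i=\langle\bl_i,\x\rangle$ are linear coordinates on $\R^n$.

Partition $[n]$ into \emph{groups}: one pair $\{i_1,i_2\}$, contained either in $[k]$ or in its complement, and $n-2$ singletons. Put $s_{i_2}=-1$ and $s_i=1$ for $i\neq i_2$.

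\emph{Local costs.} For $R\geq1$, define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(y)=\exp(-(y/R)^{2m})$. This function is even and regular, and
\begin{align}\label{eq:phi}
|\phi'|\leq R,\qquad|\phi''|\leq1,\qquad|\phi''(y)-1|\leq|y/R|^{m-2}.
\end{align}
As an intermediate step we also allow $R=\infty$, meaning $\phi(y)=y^2/2$. For an agent $i$ in group $\Gamma$, let $h_i=s_i\sum_{j\in\Gamma}s_j\phi(y_j)$. For a parameter $c>0$, the splitting is
\[
f_i=f+nc\,h_i\quad(i\neq i_1),\qquad f_{i_1}=f-nc\sum_{j\neq i_1}h_j.
\]
Let $S_{i_1}=[n]\setminus\{i_2\}$, and let $S_i=\{i\}$ for $i\neq i_1$. Since $h_{i_1}=-h_{i_2}$, we have
\begin{align}\label{eq:fresh}
\frac1n\sum_{j\in S_i}f_j=\frac{|S_i|}{n}f+c\,h_i\qquad\text{for every }i.
\end{align}

\emph{Delays.} Even rounds are synchronous. Let $J$ be a union of groups. An \emph{outage of $J$} in an odd round $t+1$ means that $\tau^i_j(t+1)=t$ if $i\in J$ and $j\notin S_i$, and that $\tau^i_j(t+1)=t+1$ otherwise.

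For even $t$, abbreviate $\x(t),\x(t+1),\x(t+2)$ by $\x,\x',\x''$. In the same way, $\z,\eta,u,\sigma,D_\varphi$ refer to round $t$, and their primed versions refer to round $t+1$. Put
\[
a=c\eta',\qquad X=\|\x\|+\sigma,\qquad\omega=(X+u)^{m-2}.
\]
Define the matrix $N(\z)$ by
\[
(N(\z)\x)^i=s_iz^i\sum_{j\in\Gamma}s_j\langle\bl_j,\z\rangle y_j\qquad(i\in\Gamma).
\]
For $R=\infty$, this entry equals $D_{h_i}z^i$. Let $\Xi_J$ be $N(\z')-N(\z)$ with the rows outside $J$ set to zero, so that $\E\Xi_J=0$. We write $\Oc_z(b)$ for a quantity bounded by $b$ times a fixed polynomial in $\|\z\|+\|\z'\|$. These polynomials, and the constants $C,\kappa$ in the proof of Theorem~\ref{th:steer}, do not depend on $c$, $R$, or $t$.

Our first lemma isolates the effect of an outage.

\begin{lemma}\label{le:two}
Suppose that round $t+1$ has an outage of $J$. If $R=\infty$, then
\begin{align}\label{eq:two1}
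\x''=\x-a\Xi_J\x+\Oc_z\big(\eta(1+a)X\big).
\end{align}
If $R\geq\max\{1,c\}$, then there is $\w=\Oc_z(\eta X)$, with mean $(\eta+\eta')A\x$ over $\z,\z'$, such that
\begin{align}\label{eq:two2}
\x''=\x-a\Xi_J\x-\w+\Oc_z\big(\eta(\omega+\eta+a)X\big).
\end{align}
For $J=\emptyset$, this holds with $a$ replaced by $0$. Finally, if $A=0$, $\sigma=0$, and $c\leq R=1$, then
\begin{align}\label{eq:two3}
\x''=\x-a\Xi_J\x+\Oc_z(\eta\omega X).
\end{align}
These estimates do not use~\eqref{eq:scales}. They depend on $f$ only through $A$, a bound on $\nabla^2f$, and the constants in~\eqref{eq:flat}.
\end{lemma}
\begin{proof}
Put $\lambda_i=|S_i|/n$ for $i\in J$ and $\lambda_i=1$ otherwise. By~\eqref{eq:alg} and~\eqref{eq:fresh}, we have $\x'=\x-\eta D_f\z$ and
\begin{align}\label{eq:exact}
x''^i=x'^i-\eta'\big(\lambda_iD'_fz'^i+(1-\lambda_i)D_fz^i\big)-a\mathbf 1_{i\in J}\big(D'_{h_i}z'^i-D_{h_i}z^i\big).
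\end{align}
By~\eqref{eq:H} with $\bar\x=0$ and~\eqref{eq:flat}, we get successively $D_f=\Oc_z(X)$, $\x'-\x=\Oc_z(\eta X)$, and $D'_f=\Oc_z(X)$. This proves~\eqref{eq:two1}.

Next, let $\psi$ be $f$ or $ch_i$ minus its second-order Taylor polynomial at $0$. Since $cR^{2-m}\leq1$, \eqref{eq:flat} and~\eqref{eq:phi} give $\|\nabla^2\psi(\x)\|\leq C\|\x\|^{m-2}$. As $h_i$ is even, \eqref{eq:H} and~\eqref{eq:flat} show that $D_\psi$ and $D'_\psi$ are $\Oc_z(\omega X+\eta\sigma)$. Hence replacing $f$ and $h_i$ by their quadratic parts in both updates costs $\Oc_z(\eta\omega X+\eta^2\sigma)$. Evaluating the primed differences at $\x$ instead of $\x'$ costs a further $\Oc_z((\eta+a)\|\x'-\x\|)$. What remains is $\x-a\Xi_J\x-\w$, where
\[
\w=\big(\eta\,\z\z^\top+\eta'\Lambda\z'\z'^\top+\eta'(I-\Lambda)\z\z^\top\big)A\x,\qquad\Lambda=\operatorname{diag}(\lambda_i).
\]
This proves~\eqref{eq:two2}. For $J=\emptyset$, the last term of~\eqref{eq:exact} is absent. In the setting of~\eqref{eq:two3}, we have $\w=0$, $a\leq\eta_0$, and $\x'-\x=\Oc_z(\eta\omega X)$, which gives the last claim.
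\end{proof}

For a function $V(\x,\sigma)$, with all derivatives taken in $\x$, define
\[
\Lc_JV=\tfrac12\E\big[(\Xi_J\x)^\top\nabla^2V\,(\Xi_J\x)\big].
\]
The next lemma says that outages of $[n]$ are stabilizing by themselves, and that outages of $[k]$ are stabilizing in the directions where $A$ is not.

\begin{lemma}\label{le:lyap}
There are $p\in(0,1)$ and functions $V_1,V_2$, each a finite sum of terms $(Q(\x)+\sigma^2)^{p/2}$ with positive definite quadratic forms $Q$, such that for all $\sigma\geq0$ and $(\x,\sigma)\neq0$,
\begin{align}
\Lc_{[n]}V_1&\leq-\kappa V_1+C\sigma^p,\label{eq:V1}\\
\Lc_{[k]}V_2&\leq-\kappa V_2+C\sigma^p+C\langle\nabla V_2,A\x\rangle,\qquad\langle\nabla V_2,A\x\rangle\geq0.\label{eq:V2}
\end{align}
\end{lemma}
\begin{proof}
In the coordinates $\y$, we have $\Xi_{[n]}=\Xi^0+\Xi^1$. Here $\Xi^0$ is block diagonal with respect to the groups, and $\Xi^1$ maps the last $n-k$ coordinates into the first $k$. The block of $\Xi^0$ for a group $\Gamma$ sends $\y_\Gamma$ to the difference of two independent copies of $\tilde\z\langle\tilde\z+\hat\z,\y_\Gamma\rangle$, where
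\[
\tilde\z=(s_iz^i)_{i\in\Gamma},\qquad\hat\z=(s_i\langle\bl_i-\e_i,\z\rangle)_{i\in\Gamma}
\]
are independent. For a unit vector $\e$, the covariance of $\tilde\z\langle\tilde\z+\hat\z,\e\rangle$ is $(1+v)I+\e\e^\top$, where $v=\E\langle\hat\z,\e\rangle^2\leq C$. Define $\Lc^0$ as $\Lc_J$ with $\Xi^0$ in place of $\Xi_J$. Taking $\e=\y_\Gamma/\|\y_\Gamma\|$, we obtain
\begin{align}\label{eq:block}
\Lc^0\|\y_\Gamma\|^p=p\big[|\Gamma|(1+v)+1-(2-p)(2+v)\big]\|\y_\Gamma\|^p.
\end{align}
Since $|\Gamma|\leq2$, the bracket is at most $-1+p(2+v)$. Fix $p$ so that this is always at most $-\frac12$.

For a nonempty union of groups $J$ and $\theta\in[0,1]$, let
\[
W_J=\sum_{\Gamma\subseteq J}Q_\Gamma^{p/2},\qquad Q_\Gamma=\|\y_\Gamma\|^2+\theta\|\y_J\|^2.
\]
Because $\Xi^0$ is block diagonal, $\E Q_\Gamma(\Xi^0\y)\leq CQ_\Gamma(\y)$, and so $|\Lc^0Q_\Gamma^{p/2}|\leq CQ_\Gamma^{p/2}$ uniformly in $\theta$. Thus $\Lc^0Q_\Gamma^{p/2}$, extended by $0$ where $Q_\Gamma=0$, is jointly continuous in $(\theta,\y_J)$. For $\theta=0$ and $\|\y_J\|=1$, \eqref{eq:block} gives $\Lc^0W_J\leq-p/2$. We can therefore fix $\theta>0$ such that $\Lc^0W_J<0$ whenever $\y_J\neq0$.

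To define $V_1$, rescale the first $k$ coordinates of $\y$ by a small factor $\theta'>0$. This leaves $\Xi^0$ unchanged and multiplies $\Xi^1$ by $\theta'$. Hence $W_{[n]}$, formed in the new coordinates, satisfies $\Lc_{[n]}W_{[n]}<0$ away from $0$. Let $V_1$ be this function with $\sigma^2$ added to every $Q_\Gamma$.

If $n=2$ or $k=0$, let $V_2=(\|\x\|^2+\sigma^2)^{p/2}$. Otherwise, let $V_2$ be $W_{[k]}$ with $\theta''\x^\top A\x+\sigma^2$ added to every $Q_\Gamma$, for a small $\theta''>0$. In the latter case, $\y_{[k]}=0$ means $\x\perp\ker A$, so the forms are positive definite. Since $A\bl_i=0$ for $i\leq k$, the quantity $\langle\nabla V_2,A\x\rangle$ is a positive multiple of $\|A\x\|^2$. Moreover, $\Xi_{[k]}$ acts on $\y_{[k]}$ as $\Xi^0$ does. Hence $\Lc_{[k]}V_2(\x,0)\to\Lc^0W_{[k]}<0$ as $\theta''\to0$, uniformly on the unit sphere of $\ker A$.

In all cases, then, $P=\sigma^p+\langle\nabla V_2,A\x\rangle$ is a sum of two nonnegative terms, and $\Lc_{[k]}V_2<0$ at every nonzero point where $P=0$. By compactness, $\Lc_{[k]}V_2-CP\leq-\kappa V_2$ on the unit sphere for suitable $C,\kappa$. Both sides are homogeneous of degree $p$, which proves~\eqref{eq:V2}. The same argument with $P=\sigma^p$ proves~\eqref{eq:V1}.
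\end{proof}

Both functions lie between $X^p/C$ and $CX^p$, and both increase with $\sigma$. The following estimate connects the two lemmas above.

\begin{lemma}\label{le:taylor}
Let $V$ have the form in Lemma~\ref{le:lyap}, and let $X>0$. Suppose that $\x''=\x-a\Xi_J\x-\w+\Oc_z(b_2X)$ with $\w=\Oc_z(b_1X)$ and $a,b_1,b_2\in[0,1]$. Then, averaging over $\z,\z'$,
\[
\E V(\x'',\sigma)\leq V+a^2\Lc_JV-\langle\nabla V,\E\w\rangle+C(a^3+ab_1+b_1^2+b_2)V,
\]
where the right side is evaluated at $(\x,\sigma)$.
\end{lemma}
\begin{proof}
By homogeneity, $\|\nabla^jV\|\leq CX^{p-j}$ for $j\leq3$. The second-order Taylor expansion of $V(\x+\vv,\sigma)$ thus has error at most $CX^{p-3}\|\vv\|^3$ for $\|\vv\|\leq X/2$. For larger $\vv$, the function and each term of the expansion obey this bound separately. Take $\vv=\x''-\x$, and use $\E\Xi_J=0$ and the finiteness of Gaussian moments.
\end{proof}

If $X=0$, then $\x''=0$ and the recursions below hold trivially. We write $V(t)=V(\x(t),\sigma(t))$, and we let $\F_t$ be the history before round $t$.

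\subsection{Convergence to the Target}
Fix a small constant $a_0\in(0,1)$, independent of $c$. The next lemma carries out the first phase.

\begin{lemma}\label{le:capture}
Let $\vartheta>0$, and let every odd round have an outage of $[n]$. For all large $c$, there are an even $T$ and a finite $R\geq c$ such that $c\eta(T+1)\leq a_0$ and
\[
\Pb\big(X(T)\leq\vartheta\rho(T)\big)\geq1-\eps/2\qquad\text{for every }\x_0\in\mathcal K.
\]
In particular, $T\to\infty$ as $c\to\infty$.
\end{lemma}
\begin{proof}
First take $R=\infty$. All times in this proof are even. Let $t_1$ be the first time at which $a(t)=c\eta(t+1)\leq a_0$. Then $t_1\to\infty$ as $c\to\infty$, and
\[
a(t)=a(t_1)\Big(\frac{t_1+2}{t+2}\Big)^\alpha,\qquad \frac{a_0}{2}\leq a(t_1)\leq a_0.
\]
By~\eqref{eq:two1}, we always have $\E[V_1(t+2)\mid\F_t]\leq C(1+a(t))V_1(t)$. Therefore, using $j^j/j!\leq e^j$,
\[
\E V_1(t_1)\leq V_1(0)\prod_{t<t_1}\frac{C(t_1+2)}{t+2}\leq V_1(0)\,e^{C_1t_1},
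\]
with $C_1$ independent of $c$.

If $t\geq t_1$ and $\eta(t)\leq a_0a(t)^2$, then~\eqref{eq:two1}, \eqref{eq:V1}, and Lemma~\ref{le:taylor} with $\w=0$ give, for small $a_0$,
\begin{align}\label{eq:rec1}
\E[V_1(t+2)\mid\F_t]\leq\big(1-\tfrac\kappa2a(t)^2\big)V_1(t)+Ca(t)^2\sigma(t_1)^p.
\end{align}
Since $\alpha\leq\frac12$, we have $a(t)^2\geq a_0^2(t_1+2)/(4(t+2))$ for $t\geq t_1$. Hence there is an integer $K$, independent of $c$, such that $T=Kt_1$ satisfies
\[
\frac\kappa2\sum_{t_1\leq t<T}a(t)^2\geq(C_1+1)t_1.
\]
On this interval, $\eta(t)/a(t)^2\leq2/(c\,a(t))\leq4K/(ca_0)$. So~\eqref{eq:rec1} applies when $c$ is large, and iterating it yields
\[
\E V_1(T)\leq V_1(0)e^{-t_1}+C\sigma(t_1)^p.
\]
Now $\rho(T)\geq\rho(t_1)/K$, the sequence $\rho$ decays polynomially, and $\sigma/\rho\to0$. Thus $\E V_1(T)/\rho(T)^p\to0$ as $c\to\infty$, uniformly on $\mathcal K$. By Markov's inequality, $X(T)\leq\vartheta\rho(T)/2$ with probability at least $1-\eps/4$ for all large $c$.

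Fix such a $c$ and let $R\to\infty$. Then $\phi(y)\to y^2/2$ locally uniformly. Hence $\x(T)$ converges to its value for $R=\infty$, uniformly for $(\x_0,\z(0),\ldots,\z(T-1))$ in any bounded set. Restricting the perturbations to a bounded set of probability at least $1-\eps/4$ proves the claim.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{th:steer}]
Before time $T$, use the delay pattern of Lemma~\ref{le:capture}. Afterwards, each odd round independently has an outage of $[k]$ with probability $c_0^2/c^2$ and is synchronous otherwise. The parameters are chosen in the order $a_0,c_0,\vartheta,c,R$.

Let $t\geq T$ be even, and suppose that $X(t)\leq\rho(t)$. Then $a\leq a_0$, and $\omega\leq C\eta$ by~\eqref{eq:scales}. Apply~\eqref{eq:two2} and Lemma~\ref{le:taylor} with and without an outage, and average the two bounds. Since $(c_0^2/c^2)a^2=c_0^2\eta'^2$ and $\eta\leq2\eta'$, \eqref{eq:V2} gives
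\begin{align*}
\E[V_2(t+2)\mid\F_t]\leq{}&V_2+c_0^2\eta'^2(-\kappa V_2+C\sigma^p)-(\eta-Cc_0^2\eta'^2)\langle\nabla V_2,A\x\rangle\\
&+C\eta'^2\big(c_0^2a_0+c_0^2/c+1\big)V_2.
\end{align*}
For large $c$, the time $T$ is large, so the term containing $A$ is nonpositive. With $a_0$ small and $c_0,c$ large, we obtain
\[
\E[V_2(t+2)\mid\F_t]\leq\big(1-\tfrac\kappa2c_0^2\eta'^2\big)V_2(t)+Cc_0^2\eta^2\sigma^p.
\]
Because $\alpha\leq\frac12$, we also have $(\rho(t)/\rho(t+2))^p\leq1+\frac{2}{t+1}\leq1+C\eta'^2$. So, for large $c_0$, the process $Y(t)=V_2(t)/\rho(t)^p$ satisfies
\[
\E[Y(t+2)\mid\F_t]\leq Y(t)+Cc_0^2\eta(t)^2\big(\sigma(t)/\rho(t)\big)^p\qquad\text{on }\{X(t)\leq\rho(t)\}.
\]
Stop at the first even $t\geq T$ with $X(t)>\rho(t)$. At that time, $Y(t)\geq1/C$. By optional stopping, on $\{X(T)\leq\vartheta\rho(T)\}$ the conditional probability of ever stopping is at most
\[
C\vartheta^p+Cc_0^2\sum_{t\geq T}\eta(t)^2\big(\sigma(t)/\rho(t)\big)^p.
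\]
By~\eqref{eq:scales}, this is below $\eps/2$ for small $\vartheta$ and large $c$. Hence, with probability at least $1-\eps$, we have $\|\x(t)\|\leq\rho(t)$ for all even $t\geq T$. The odd iterates have the same limit, since for even $t$ we have $\|\x(t+1)-\x(t)\|\leq C\eta(t)\|\z(t)\|^2\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tuned}]
Use the construction with $n=2$, $R=1$, and $c=\min\{1,G/6,L/4\}$, so that
\[
f_{1,2}=f\pm2c\big(\phi(x^1)-\phi(x^2)\big).
\]
The given delay pattern is an outage of $[2]$ in every odd round. Put $\gamma=\min\{\beta,c^2\eta_0^2/16\}$, and choose an even $m\geq4$ with $(m-2)\gamma>\alpha$. In this proof, let $\rho(t)=(t+1)^{-\gamma}$ and $\sigma=0$.

Let $\mathcal E$ be the class of even regular functions $f$ with $\|\nabla f\|\leq G/2$ and $\|\nabla^2f(\x)\|\leq\min\{L/2,\|\x\|^{m-2}\}$. For $f\in\mathcal E$, the local costs are $G$-Lipschitz and $L$-smooth by~\eqref{eq:phi}. All estimates below are uniform over $\mathcal E$.

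For $V=\|\x\|^{1/4}$, \eqref{eq:block} gives $\Lc_{[2]}V=-V/8$. If $\|\x(t)\|\leq\rho(t)$, then $\eta\omega=o(\eta^2)$ by the choice of $m$. By~\eqref{eq:two3} and Lemma~\ref{le:taylor}, there is an even $T$ such that
\[
\E[V(t+2)\mid\F_t]\leq(1-a^2/16)V(t)\qquad\text{for even }t\geq T\text{ with }\|\x(t)\|\leq\rho(t).
\]
Moreover, $(\rho(t)/\rho(t+2))^{1/4}\leq e^{\gamma/(t+2)}\leq e^{a^2/16}$. So $V(t)/\rho(t)^{1/4}$, stopped when it first exceeds $1$, is a supermartingale along even $t\geq T$. As in the previous proof,
\[
\Pb(\x(t)\not\to0)\leq\E\big[\|\x(T)\|^{1/4}\big]/\rho(T)^{1/4}.
\]
The local costs are even, so~\eqref{eq:H} gives $|D_j(t)|\leq L\|\x(t)\|\|\z(t)\|$. Therefore $\E\|\x(T)\|\leq C\|\x_0\|$, with $C$ depending on $T$. It follows that there is $r>0$ such that the failure probability is at most $\eps$ for all $f\in\mathcal E$ and $\|\x_0\|\leq2r$. Finally, $\lambda F_m(\cdot/r)\in\mathcal E$ for small $\lambda>0$, and its minimizers have norm $2^{1/m}r<2r$.
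\end{proof}

\subsection{Avoidance}
From now on, the splitting and the block dimensions are arbitrary, and constants may depend on the local costs and on $B$. Condition on the delay pattern and fix a large time $t_0$, which we take to be synchronous in case (S).

We first note that the run after $t_0$ can be viewed as a function of $(\z(t))_{t\geq t_0}$ and of an independent vector $\bxi=\x(t_0)$ that has a density. In case (P), condition on $\x_0$, the earlier perturbations, and all errors except $\boldsymbol\zeta(t_0-1)$. The messages sent before $t_0$ are then fixed. In case (S), those messages are never used again. Also, $\det(\partial\x(t_0)/\partial\x_0)$ is analytic in $\x_0$ and the earlier perturbations, and it equals $1$ when these perturbations vanish. It is therefore nonzero almost everywhere, so $\x(t_0)$ has a density.

Let $\x(t)$ and $\bar\x(t)$ be the runs from two values $\bxi\neq\bar\bxi$ with the same perturbations, and let $\dl(t)=\x(t)-\bar\x(t)$. Put
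\[
Z(t)=1+\max\{\|\z(r)\|:\max(t_0,t-B)\leq r\leq t\},\qquad\Omega=\{Z(t)\leq\log t\text{ for all }t\geq t_0\}.
\]
By Gaussian tails, $\Pb(\Omega)\to1$ as $t_0\to\infty$. For $t\geq t_0+2B$, write $s=t-B$, and let $M(t)$ be the matrix whose $i$th block row is
\[
\frac1n\sum_j\z^i(\tau)\z(\tau)^\top H_{f_j}\big(\x(s),\bar\x(s),u(t)\z(\tau)\big),\qquad\tau=\tau^i_j(t).
\]
Note that $\|M(t)\|\leq CZ(t)^2$. Our last lemma describes the evolution of $\dl$.

\begin{lemma}\label{le:couple}
For large $t_0$, on $\Omega$, we have $\dl(t)\neq0$ and $\|\dl(t+1)-\dl(t)\|\leq C\eta(t)Z(t)^2\|\dl(t)\|$ for all $t\geq t_0$. Moreover, for $t\geq t_0+2B$,
\begin{align}\label{eq:couple}
\dl(t+1)=\big(I-\eta(t)M(t)\big)\dl(t)+\Oc\big(\eta(t)^2\log^4t\big)\|\dl(t)\|.
\end{align}
The constants do not depend on $t_0,\bxi,\bar\bxi$.
\end{lemma}
\begin{proof}
By~\eqref{eq:H}, with $\tau=\tau^i_j(t)$,
\[
\dl^i(t+1)=\dl^i(t)-\frac{\eta(t)}n\sum_{j:\tau\geq t_0}\z^i(\tau)\z(\tau)^\top H_{f_j}\big(\x(\tau),\bar\x(\tau),u(\tau)\z(\tau)\big)\dl(\tau).
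\]
So the increment is at most $C\eta(t)Z(t)^2$ times the maximum of $\|\dl(r)\|$ over $\max(t_0,t-B)\leq r\leq t$. For large $t_0$, we have $2C\eta(t)Z(t)^2\leq1/(2B+2)$ on $\Omega$. By induction, each round changes $\dl$ by a fraction at most $1/(2B+2)$ of its norm, and the maximum is at most $2\|\dl(t)\|$. This proves the first claim.

For $t\geq t_0+2B$, it follows that $\|\dl(\tau)-\dl(t)\|\leq C\eta(t)\log^2t\,\|\dl(t)\|$. Since the costs are Lipschitz, each run moves by $\Oc(\eta(t)\log^2t)$ between times $s$ and $\tau$. Also, $|u(\tau)-u(t)|\leq C/t\leq C\eta(t)$. The Hessians of the $f_j$ are Lipschitz, so~\eqref{eq:couple} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:avoid}]
\emph{Cases (a)--(c).} We claim that, for each fixed pair $\bxi\neq\bar\bxi$, almost surely on $\Omega$ the two runs do not both converge to $\x^*=0$. Given this, Fubini's theorem shows that, almost surely on $\Omega$, the set $\mathcal B$ of values $\bxi$ whose run converges to $0$ is such that $\mathcal B\times\mathcal B$ is Lebesgue null. Then $\mathcal B$ is null, so $\Pb(\x(t)\to0)\leq\Pb(\Omega^c)$, and we let $t_0\to\infty$.

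To prove the claim, let $\e=\dl(s)/\|\dl(s)\|$, with $\e=0$ if $\dl(s)=0$, and put $q(t)=-\e^\top M(t)\e$. By Lemma~\ref{le:couple}, on $\Omega$,
\begin{align}\label{eq:log}
\log\|\dl(t+1)\|-\log\|\dl(t)\|=\eta(t)q(t)+\Oc\big(\eta(t)^2\log^4t\big).
\end{align}
Let $\bar q(t)$ be the conditional mean of $q(t)$ given the perturbations before round $s$. Gaussian integration by parts gives $\E[D_\varphi(\x,u,\z)\z]=\E\nabla\varphi(\x+u\z)$; see~\cite{nesterov}. Together with~\eqref{eq:H}, this yields
\[
\bar q(t)=-\int_0^1\E_{\z}\Big[\e^\top\nabla^2f\big(\bar\x(s)+r\dl(s)+u(t)\z\big)\e\Big]\,dr.
\]
Along each residue class modulo $B+1$, the variables $q(t)-\bar q(t)$ are martingale differences with bounded conditional variance. A square-integrable martingale is almost surely $\Oc(1+v)$, where $v$ is its predictable quadratic variation~\cite[Ch.~12]{williams}. Summing~\eqref{eq:log}, we get, with a finite random constant $C'$,
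\begin{align}\label{eq:sum}
\log\|\dl(T)\|\geq-C'+\sum_{t_0+2B\leq t<T}\big(\eta(t)\bar q(t)-C'\eta(t)^2\log^4t\big).
\end{align}

Suppose that both runs converge to $0$, so that the left side tends to $-\infty$. The probability that $u(t)\z$ leaves a fixed ball around $0$ decays faster than any power of $t$. In case (a), this gives $\bar q(t)\geq-t^{-2}$ for large $t$. Since $\alpha>\frac12$, the right side of~\eqref{eq:sum} is bounded below, a contradiction.

In cases (b) and (c), put $\omega(t)=(\|\x(s)\|+\|\bar\x(s)\|+u(t))^{m-2}$. By homogeneity and compactness,
\[
\int_0^1\E_{\z}\big[\|\bar\x(s)+r\dl(s)+u(t)\z\|^{m-2}\mathbf 1_{\|\z\|\leq1}\big]\,dr\geq\kappa\,\omega(t).
\]
With the same tail estimate, $\bar q(t)\geq\kappa\omega(t)\geq\kappa u(t)^{m-2}$ for large $t$. In case (b), the summands in~\eqref{eq:sum} are then eventually positive, which is again a contradiction.

In case (c), take $B=0$. Then~\eqref{eq:couple} has no error term, and $M(t)=\z(t)\z(t)^\top H_f$ has norm at most $C\omega(t)Z(t)^m$. The error in~\eqref{eq:log} improves to $\Oc(\eta^2\omega^2\log^{2m}t)$, and the conditional variance of $q(t)$ is $\Oc(\omega^2)$. So~\eqref{eq:sum} holds with $\eta^2\omega^2\log^{2m}t$ in place of $\eta^2\log^4t$, and its summands are eventually positive. This proves the claim.

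\emph{Strict saddles.} Let $0$ be a strict saddle, and let $A=\nabla^2f(0)$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $A$ with negative eigenvalues, and let $-\lambda$ be the largest of these eigenvalues. Define $M^*(t)$ as $M(t)$ with $\nabla^2f_j(0)$ in place of $H_{f_j}$. This matrix does not depend on the runs, and $\E M^*(t)=A$.

Fix a small $\nu>0$. For large $t_0$, cut the times from $t_0+2B$ on into consecutive windows $\mathcal W$ with $\nu_{\mathcal W}:=\sum_{t\in\mathcal W}\eta(t)\in[\nu,2\nu]$. Let $\Omega'$ be the event that every window satisfies
\[
\Big\|\sum_{t\in\mathcal W}\eta(t)\big(M^*(t)-A\big)\Big\|\leq\nu^2,\qquad\sum_{t\in\mathcal W}\eta(t)\big(Z(t)^3-\E Z(t)^3\big)\leq\nu.
\]
The summands are centered, have all moments, and are independent along each residue class modulo $B+1$. For a window starting at $t$, the $2j$th moments of the two sums are therefore $\Oc((\sum_{\mathcal W}\eta^2)^j)=\Oc(\eta(t)^j)$. Markov's inequality with $j\alpha>1$ and a union bound give $\Pb(\Omega')\to1$ as $t_0\to\infty$.

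Suppose that $\Omega\cap\Omega'$ holds and that both runs stay in the open ball of radius $\nu$ from time $t_0$ on. Then $\|M(t)-M^*(t)\|\leq C(\nu+u(t))Z(t)^3$. By Lemma~\ref{le:couple}, $\dl$ changes by a fraction $\Oc(\nu)$ of its norm within a window. For large $t_0$, summing~\eqref{eq:couple} thus relates its values $\dl$ and $\dl^+$ at the two ends by
\[
\dl^+=(I-\nu_{\mathcal W}A)\dl+\Oc(\nu^2)\|\dl\|,
\]
with a constant independent of $\nu$. If $\|\Pi\dl\|\geq\|(I-\Pi)\dl\|$, it follows that
\[
\|\Pi\dl^+\|\geq(1+\lambda\nu-C\nu^2)\|\Pi\dl\|,\qquad\|(I-\Pi)\dl^+\|\leq(1+C\nu^2)\|\Pi\dl\|.
\]
For small $\nu$, this cone is invariant and $\|\Pi\dl\|$ grows without bound in it. If $\bxi-\bar\bxi$ lies in the range of $\Pi$, then $\dl(t_0+2B)$ lies in the cone by Lemma~\ref{le:couple}, which contradicts the boundedness of the runs.

Hence, on $\Omega\cap\Omega'$, the set of values $\bxi$ whose run stays in the ball meets each translate of the range of $\Pi$ at most once, and so it is null. The probability of staying in the ball from time $t_0$ on therefore tends to $0$ as $t_0\to\infty$. These events increase with $t_0$, so each has probability zero. Countably many such open balls cover the set of strict saddles, and a run that converges to a strict saddle eventually stays in one of them. This completes the proof.
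\end{proof}

\section{Conclusion}
We showed that the limit of the cooperative zeroth-order method of~\cite{zheng} can be selected by the splitting of the global cost and by delays of one round. For scalar agents, regular costs, and $\alpha=\frac12<\beta$, the attainable stationary points are exactly the second-order ones. For $\alpha\leq\frac12$, no tuning of the schedule to $G$ and $L$ excludes convergence to a maximizer near which $f$ is concave. Under the genericity assumption, every $\alpha>\frac12$ excludes it. Two questions remain open. Our construction is for scalar agents, and the sign of~\eqref{eq:block} suggests that blocks of dimension three or more behave differently. Also, for $(\alpha,\beta)=(\frac12,\frac14)$, we have not classified the second-order stationary points whose third derivative is nonzero.

\begin{thebibliography}{99}
\bibitem{nesterov} Y.~Nesterov and V.~Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Foundations of Computational Mathematics}, vol.~17, 2017.
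\bibitem{tang} Y.~Tang, Z.~Ren, and N.~Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' \emph{Automatica}, vol.~148, 2023. arXiv:2011.09728.
\bibitem{zheng} X.~Zheng, T.~Javidi, and B.~Touri, ``Zeroth-order non-convex optimization for cooperative multi-agent systems with diminishing step size and smoothing radius,'' arXiv:2401.03998, 2024.
\bibitem{pemantle} R.~Pemantle, ``Nonconvergence to unstable points in urn models and stochastic approximations,'' \emph{Annals of Probability}, vol.~18, 1990.
\bibitem{merti} P.~Mertikopoulos, N.~Hallak, A.~Kavis, and V.~Cevher, ``On the almost sure convergence of stochastic gradient descent in non-convex problems,'' arXiv:2006.11144, 2020.
\bibitem{qiu} J.~Qiu, B.~Ma, A.~Milzarek, and J.~Zhang, ``Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov--Perron framework,'' arXiv:2608.03001, 2026.
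\bibitem{khas} R.~Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{appleby} J.~A.~D. Appleby, X.~Mao, and A.~Rodkina, ``On stochastic stabilization of difference equations,'' \emph{Discrete and Continuous Dynamical Systems}, vol.~15, 2006.
\bibitem{ziyin} L.~Ziyin, B.~Li, J.~B. Simon, and M.~Ueda, ``SGD with a constant large learning rate can converge to local maxima,'' arXiv:2107.11774, 2021.
\bibitem{chen} F.~Chen, D.~Kunin, A.~Yamamura, and S.~Ganguli, ``Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks,'' arXiv:2306.04251, 2023.
\bibitem{lamberton} D.~Lamberton, G.~Pag\`es, and P.~Tarr\`es, ``When can the two-armed bandit algorithm be trusted?'' \emph{Annals of Applied Probability}, vol.~14, 2004.
\bibitem{williams} D.~Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
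\end{thebibliography}

\end{document}
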